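# Piecewise Linear ℓ₁ Paths in Infinite Dimensional Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many features, the ℓ₁ regularized least squares fit is a piecewise linear function of the penalty, and path following algorithms rest on this fact. We determine when it remains true for a continuum of features. The main results are: a. If the feature columns form a closed real analytic submanifold of the unit sphere, then all paths are piecewise linear exactly when this submanifold is a finite union of leaves of an isoparametric foliation; b. For such features, if almost every path starts with two linear steps, then every path is piecewise linear throughout; c. In that case feature search has no spurious local maxima on any connected family of features; and d. For subanalytic features, piecewise linearity survives the repetition of observations only if the problem is equivalent to a finite one. We also show that a published path algorithm for free-knot quadratic splines does not trace the regularized path.

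## 1 Introduction

Consider inputs $X=(X_1,\dots,X_n)$, responses $y\in\mathbb R^n$, and features $\phi_\omega$ indexed by a possibly uncountable set $\Omega$. Rosset, Swirszcz, Srebro and Zhu (2007) formulate ℓ₁ regularization in this setting by replacing the coefficient vector with a measure on $\Omega$. The fitted values then depend only on the set of signed feature columns
$$D=\{\pm\phi_\omega(X):\omega\in\Omega\}\subset\mathbb R^n,$$
which we take to be compact. If $\|\cdot\|_D$ is the norm with unit ball $K=\operatorname{co}(D)$, the fit is
$$z_\lambda=\arg\min_z\ \tfrac12|y-z|^2+\lambda\|z\|_D,\qquad \lambda>0. \tag{1}$$

For finite $D$ the path $\lambda\mapsto z_\lambda$ has finitely many linear pieces, and LAR-Lasso follows them (Efron et al. 2004; see Bringmann et al. 2016 for degenerate cases). Rosset et al. (2007) extend this algorithm to infinite $\Omega$ and ask for a characterization of the feature spaces in which its feature search can be carried out. The spline version also appears in Rosset and Zhu (2007).

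This extension presupposes that the path is still piecewise linear, and sometimes it is. Singular value thresholding (Cai et al. 2010) and the group lasso with orthogonal groups (Yuan and Lin 2006) are instances of (1) with a continuum of features. In off-the-grid deconvolution, on the other hand, the selected features move continuously with the data and the penalty (Duval and Peyré 2015, Poon and Peyré 2019). This leaves two questions:

1. Which continuous feature spaces have piecewise linear paths?
2. Can the property hold for all samples, as it does for finitely many features?

Section 2 describes what happens on a linear piece. Section 3 answers the first question for closed analytic families of standardized features. The answer is a classical object of submanifold geometry, the isoparametric foliation. No symmetry is assumed: the structure is forced by the first two steps of the path. Section 3 also gives a negative answer to the second question. Section 4 lists the resulting feature spaces, and Section 5 treats splines. The main geometric argument is in Appendix A.

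We use the notation
$$h(u)=\max_{x\in D}\langle u,x\rangle,\qquad Z(u)=\{x\in D:\langle u,x\rangle=h(u)\},\qquad N(x)=\{u:x\in Z(u)\}.$$
Thus $Z(u)$ is the set of features most correlated with $u$, and $N(x)$ is the *Voronoi cone* of $x$.

Submanifolds are embedded and have no boundary. Their components may have different dimensions, including zero. When $D$ is a submanifold, $T_x$ is its tangent space at $x$ and $\nu_x=T_x^\perp\subset\mathbb R^n$. For $u\in\nu_x$, let $B^x_u$ be minus the Hessian of $\langle u,\cdot\rangle|_D$ at $x$. This symmetric operator on $T_x$ is linear in $u$, and $B_u^x\succeq0$ for $u\in N(x)$. We write $P_L$ for the orthogonal projection onto $L$.

**Remark.** Unpenalized intercepts are handled by projecting them out of $y$ and $D$. Projecting $y$ further onto $\operatorname{span}D$, we may assume that $D$ spans $\mathbb R^n$.

## 2 Linear pieces of the regularized path

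Let $r_\lambda=y-z_\lambda$. We have $z_\lambda=0$ for $\lambda\ge h(y)$. For $0<\lambda\le h(y)$, the optimality conditions of (1) are
$$h(r_\lambda)=\lambda,\qquad z_\lambda\in\operatorname{cone}Z(r_\lambda). \tag{2}$$

**Lemma 1.** *Suppose $r_\lambda=a+\lambda b$ on a nondegenerate closed interval $I\subset(0,h(y)]$. Then $Z(r_\lambda)$ equals a fixed set $Z'$ in the interior of $I$. On all of $I$ we have $Z'\subset Z(r_\lambda)$ and $z_\lambda\in\operatorname{cone}Z'$. Moreover $b\in\operatorname{span}Z'$, and $\langle b,x\rangle=1$ for $x\in Z'$. If $D$ is a submanifold, then $b\in\nu_x$ for $x\in Z'$.*

*Proof.* For $x\in D$, the affine function $\lambda-\langle r_\lambda,x\rangle$ is nonnegative on $I$. If it vanishes at an interior point, it vanishes identically. This gives the claims about $Z(r_\lambda)$ and $\langle b,x\rangle$. The cone over $Z'$ is closed, so (2) puts $z_\lambda$ in it throughout $I$. Taking differences gives $b\in\operatorname{span}Z'$. Likewise, $r_\lambda\in\nu_x$ throughout $I$ gives $b\in\nu_x$. ∎

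## 3 Feature spaces with piecewise linear paths

### 3.1 Classification result

A normal vector field along a curve in a submanifold is *parallel* if its derivative is tangent to the submanifold. Let $M$ be a compact connected submanifold of a sphere centered at the origin. It is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant.

Translating $M$ by its parallel normal fields partitions $\mathbb R^n$ into compact connected submanifolds. They are the *leaves* of an *isoparametric foliation*. The normal spaces of $M$ are its *sections*, and their dimension is its *rank* (Terng 1985, Palais and Terng 1988). We allow $M$ to be a point, in which case all leaves are points. The model example is the space of symmetric matrices. There a leaf consists of the matrices with a given spectrum, and a section consists of those diagonal in a given orthonormal basis.

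Say that a path *starts with two linear steps* if the following holds. It is affine on an interval $[\lambda_1,h(y)]$ with $0\le\lambda_1<h(y)$, where we set $z_0=y$. For the least such $\lambda_1$, either $\lambda_1=0$ or the path is also affine on some $[\lambda_2,\lambda_1]$ with $\lambda_2<\lambda_1$.

**Theorem 1.** *Let $D=-D$ be a compact real analytic submanifold spanning $\mathbb R^n$. Assume either that $|x|=1$ on $D$, or that $D=D_0\cup(-D_0)$ for a connected component $D_0$. The following are equivalent.*

1. *For almost every $y$, the path starts with two linear steps.*
2. *For every $y$, the path is piecewise linear with finitely many pieces.*
3. *For every $y$, some finite subset of $D$ has the same path as $D$.*
4. *$D$ is a finite union of leaves of an isoparametric foliation of $\mathbb R^n$.*

The implication 4 ⇒ 3 follows quickly from the convexity theorem of Terng (1986). For group orbits, the reduction to a section is developed by Lewis (2000). The new content is 1 ⇒ 4, which passes through the following condition.

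> **(V)** If $u(s)$ is a parallel normal field along a curve $x(s)$ in $D$ and $u(0)\in N(x(0))$, then $u(s)\in N(x(s))$ for all $s$.

We call such a pair $(x(s),u(s))$ a *transport*. Parallel fields satisfy $u'=B^x_ux'$. When $D$ lies in the unit sphere, $B_x^x=I$ and $x(s)$ is itself parallel. Under (V), both $|u|$ and $h(u)=\langle u,x\rangle$ are then constant along transports.

**Proposition 1.** *In the setting of Theorem 1, if $|x|=1$ on $D$, then statement 1 implies (V).*

**Theorem 2.** *Let $D$ be a compact real analytic submanifold of the unit sphere that affinely spans $\mathbb R^n$ and satisfies (V). Then $D$ is a finite union of leaves of an isoparametric foliation.*

Theorem 2 does not assume $D=-D$. Its closest geometric predecessors are the characterization of these leaves by constant principal curvatures (Heintze et al. 1991) and the theory of transnormal functions on spheres (Wang 1987, Miyaoka 2013). Condition (V) supplies neither a foliation nor constant curvatures, and both have to be constructed. Proposition 1 is proved in Section 3.2, and Theorem 2 in Appendix A.

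*Proof (of Theorem 1).* The implications 3 ⇒ 2 ⇒ 1 follow from the finite theory.

Assume 4. By Lemma 2 of the appendix, $y$ lies in a section $\Sigma$, the set $D\cap\Sigma$ is finite, and $P_\Sigma K=\operatorname{co}(D\cap\Sigma)$. Projecting $z$ onto $\Sigma$ increases neither term of (1). Hence $D$ and $D\cap\Sigma$ have the same path, which is 3.

Assume 1. If $|x|=1$ on $D$, then Proposition 1 and Theorem 2 give 4. In the other case we show that $|x|$ is constant, so that rescaling suffices. For almost every $y$, the set $Z(y)$ is a single point $x(y)$ by the differentiability of $h$, and this maximum is nondegenerate by Sard's theorem. Near such a $y$, the map $x(\cdot)$ is a submersion. Lemma 1, applied to the first step, gives $x(y)\in\nu_{x(y)}$. So the differential of $|x|^2$ vanishes on a subset of $D_0$ of positive measure, and $|x|$ is constant by analyticity. ∎

The absence of boundary matters. A symmetric finite union of arcs of the unit circle in $\mathbb R^2$ has paths with at most two nonconstant pieces, both linear.

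### 3.2 Two linear steps make the Voronoi cones parallel

*Proof (of Proposition 1).* We may assume that $D$ is not the whole sphere. For $w\in\nu_x\cap x^\perp$ put
$$g(x,w)=\sup_{\tilde x\in D\setminus\{x\}}\frac{\langle w,\tilde x\rangle}{1-\langle x,\tilde x\rangle}. \tag{3}$$
Then $w+tx\in N(x)$ exactly when $t\ge g(x,w)$. So we must show that $g$ is constant along parallel fields.

The function $g$ is locally Lipschitz. Indeed, in polar coordinates for $\tilde x$ around $x$ in a chart, the numerator vanishes to at least second order in the radius. The denominator $|x-\tilde x|^2/2$ vanishes to exactly second order. The quotient therefore extends smoothly to radius zero, and $g$ is locally the maximum of a compact family of smooth functions.

The map $(x,w,t)\mapsto w+tx$ is an injective local diffeomorphism on $\{t>g\}$. So for almost every $(x,w)$, the function $g$ is differentiable at $(x,w)$, we have $w\ne0$, and the path of some $y=w+tx$ with $t>g$ starts with two linear steps. Fix such a point and put $u=w+gx$.

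By (2), the first step is $z_\lambda=(t-\lambda)x$. It ends at $\lambda_1=g>0$ with residual $u$. Apply Lemma 1 to the second step. We obtain $Z'\subset Z(u)$ with $x\in\operatorname{cone}Z'$, hence $x\in\operatorname{co}Z'$. Since $x$ is an extreme point of $K$, it belongs to $Z'$.

The slope $b$ therefore satisfies $b\in\nu_x$ and $\langle b,x\rangle=1$. Also $b\ne x$, so $|b|>1$. Writing $b=\sum\beta_ix_i$ with $x_i\in Z'$ gives $|b|^2=\sum\beta_i$. Hence
$$c=b/|b|^2\in\nu_x\cap\operatorname{aff}Z(u),\qquad \langle x,c\rangle<1.$$

Now move $x$ with velocity $v$, keeping $w$ parallel, and let $\dot g$ be the derivative of $g$. For $\tilde x\in Z(u)\setminus\{x\}$, the quotient in (3) touches $g$ from below, so it has the same derivative. This reads
$$\langle B_u^xv,\tilde x\rangle=\dot g\,(1-\langle x,\tilde x\rangle).$$
The identity also holds for $\tilde x=x$. Both sides are affine in $\tilde x$, so it holds for $\tilde x=c$, where the left side is zero. Thus $\dot g=0$.

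A locally Lipschitz function whose derivative along a smooth vector field vanishes almost everywhere is constant along its flow. Applying this to the parallel lifts of vector fields on $D$ proves (V). ∎

### 3.3 A criterion when the sample varies

Theorem 1 concerns a fixed sample. The next result needs no manifold structure, and shows that the infinite examples do not survive a small change of sample. Here there is no intercept.

**Theorem 3.** *Let $D$ be compact and subanalytic. Consider the sample $X$ and the $n$ samples obtained by repeating one of its observations. All paths on these $n+1$ samples are piecewise linear if and only if $K$ is a polytope.*

*Proof.* If $K$ is a polytope, all these problems are finite Lasso problems.

Conversely, repeating observation $i$ with the same response changes the loss to $\frac12(y-z)^{\mathsf T}Q(y-z)$, where $Q=I+e_ie_i^{\mathsf T}$. Let $x$ be an exposed point of $K$, with $Z(u)=\{x\}$ and $h(u)=1$. For $y=x+Q^{-1}u$ we have $z_1=x$. Apply Lemma 1 on both sides of $\lambda=1$, in the inner product given by $Q$. It shows that $u\pm tQx\in N(x)$ for small $t$. The same holds for $Q=I$.

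By convexity, $u+\xi\in N(x)$ for every small $\xi$ supported on $J=\{i:x_i\neq0\}$. So an open set of vectors in $\mathbb R^J$ is maximized at $x$ among the points of $K\cap\mathbb R^J$. These open sets are disjoint for distinct exposed points with support $J$. Hence $K$ has countably many exposed points.

The exposed points form a bounded subanalytic set, so there are finitely many. By Straszewicz's theorem, $K$ is a polytope. ∎

## 4 Consequences for path following

Every isoparametric foliation is a product of irreducible ones and a foliation by points (Terng 1985). An irreducible foliation of rank one consists of concentric spheres. One of rank two is generated by an isoparametric hypersurface of a sphere. One of rank at least three is the orbit foliation of the isotropy representation of a symmetric space (Thorbergsson 1991).

Theorem 1 thus gives an explicit list. It contains the finite Lasso, the group lasso with orthogonal groups, and the thresholding of singular values and eigenvalues. It also contains less familiar feature spaces. Let $C_0,\dots,C_k$ be symmetric matrices of size $2l$, with $k\ge1$, $l>k+1$ and $C_iC_j+C_jC_i=2\delta_{ij}I$. Then
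$$D=\Big\{x:\ |x|=1,\ \sum_i\langle C_ix,x\rangle^2=c\Big\},\qquad 0<c<1,$$
is isoparametric, and in most cases it is not an orbit of any group of isometries (Ferus et al. 1981).

In every space on the list, the path is computed by finding a section through $y$ and running the finite algorithm there. For matrices, the first stage is the singular value decomposition. Feature search is also well behaved.

**Corollary 1.** *If the statements of Theorem 1 hold, then every local maximum of a linear function on $D$ is a global maximum on its connected component.*

*Proof.* We use the notation of Section A.1. If $x$ is a local maximum of $\langle r,\cdot\rangle$, then $r\in\nu_x$. By Lemma 2, we can write $x=\Psi_\theta a$ and $r=\Psi_\theta w$. Since $B_r^x\succeq0$, formula (4) gives $\alpha(a)\alpha(w)\ge0$ for every root $\alpha$. So $a$ and $w$ lie in a common closed chamber of the reflection group $W$, and $a$ maximizes $\langle w,\cdot\rangle$ on $Wa$. By Lemma 2, $x$ is a maximizer on its leaf. ∎

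A single spurious local maximum therefore rules out piecewise linear paths. In the following two cases, linearity fails within two steps for a set of responses of positive measure.

* The Fourier features $(1,\cos j\omega,\sin j\omega)_{j\le f}$ with $f\ge2$. The function $\cos2\omega+\frac1{10}\cos\omega$ has a spurious maximum at $\pi$.
* Unit rank one tensors of order $k\ge3$, with all dimensions at least two. The correlation with $e_1^{\otimes k}+\frac12e_2^{\otimes k}$ has a spurious maximum at $e_2^{\otimes k}$.

## 5 Example: quadratic splines with free knots

Spline features are only piecewise analytic, but Lemma 1 applies to them directly. Take inputs $0,1,2,3,4$, features $(t-a)_+^2$ with $a\in[0,4]$, and unpenalized quadratic polynomials. The orthogonal complement of the polynomials is spanned by
$$d_1=(-1,3,-3,1,0),\qquad d_2=(0,-1,3,-3,1).$$
Let $\varphi(a)$ be the projected feature column, and take $y=2d_1+d_2$.

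For $a\in[1,2]$ we have $\langle d_1,\varphi(a)\rangle=-2a^2+6a-3$ and $\langle d_2,\varphi(a)\rangle=(a-1)^2$. Hence
$$\langle y,\varphi(a)\rangle=\tfrac{10}3-3\big(a-\tfrac53\big)^2.$$
Outside $[1,2]$ this correlation lies in $[0,3]$. The first knot is therefore $a_*=5/3$.

The inverse Gram matrix of $d_1,d_2$ is $\frac1{35}\begin{pmatrix}4&3\\3&4\end{pmatrix}$, which gives
$$\langle\varphi(a_*),\varphi'(a_*)\rangle=\frac{92}{945}\neq0.$$
On a first linear piece, Lemma 1 would force $a_*$ to maximize the correlation with $y-t\varphi(a_*)$ for small $t>0$. But $a_*$ is not even a critical point of that correlation. So the path has no first linear piece.

This locates the gap in Algorithm 1 and Theorem 5 of Rosset et al. (2007). Their argument requires the step length in step 2(a) to be a positive minimum. Here the step at which knot $a$ would enter is
$$\frac{3(a-a_*)^2}{1-\langle\varphi(a),\varphi(a_*)\rangle/|\varphi(a_*)|^2}.$$
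It tends to zero through positive values as $a$ approaches $a_*$ from the left, so the minimum does not exist.

## 6 Discussion

Among closed analytic families of standardized features, an exact piecewise linear path exists only when a generalized spectral decomposition reduces the problem to a finite Lasso. Elsewhere, an exact algorithm has to follow curves, however easy the feature search may be.

Two extensions remain open. We do not know whether Theorem 2 holds for $C^\infty$ submanifolds; analyticity enters our proof through stratification, finiteness and continuation arguments. We have also not classified feature sets with boundary, or disconnected ones whose components have different norms.

## A Proofs of the geometric results

Section A.1 sets up moving frames. Section A.2 studies nondegenerate maximizing sets. Section A.3 shows, by induction on the dimension, that the faces of $K$ exposed by extreme normals have the desired structure. Section A.4 spreads this structure from one face to all of $K$.

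### A.1 Frames and isoparametric foliations

A *frame* is a smooth family of linear isometries $\Psi_\theta:\mathbb R^m\to\mathbb R^n$, with images $\Sigma_\theta$, indexed by a connected manifold $\Theta$ of dimension $n-m$. Writing $J_w$ for the differential of $\theta\mapsto\Psi_\theta w$, we require that:

* every $J_w$ takes values in $\Sigma_\theta^\perp$;
* for some fixed $y_0$, the map $J_{y_0}$ is injective at every $\theta$.

Identify $T_\theta\Theta$ with $\Sigma_\theta^\perp$ through $J_{y_0}$. Differentiating $\langle\partial_i\Psi w,\Psi w'\rangle=0$ shows that $J_{w'}^{\mathsf T}J_w$ is symmetric. Taking $w'=y_0$ shows that each $J_w$ is symmetric, and it follows that they commute. Thus $\Sigma_\theta^\perp=\bigoplus V_\alpha$, with $J_w=\alpha(w)I$ on $V_\alpha$. The linear forms $\alpha$ are the *roots* at $\theta$, and they satisfy $\alpha(y_0)=1$.

We use two published facts.

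**(I1)** An isoparametric $M$ has an analytic frame with $\Theta=M$, $\Psi_\theta y_0=\theta$, and roots independent of $\theta$. The leaves are the submanifolds $\{\Psi_\theta w:\theta\in M\}$, with tangent spaces $\operatorname{Im}J_w$. Such a leaf meets $\Sigma_\theta$ in $\Psi_\theta(Ww)$, where $W$ is the finite group generated by the reflections in the hyperplanes $\ker\alpha$ (Terng 1985, Palais and Terng 1988).

**(I2)** A local isoparametric submanifold is an open part of a complete one, which is compact if the local piece lies in a sphere (Terng 1987, Palais and Terng 1988). So a frame with constant roots agrees locally with a frame as in (I1).

The next lemma is standard. We include its short proof.

**Lemma 2.** *Consider an isoparametric foliation.*

*(a) If $x_1,\dots,x_j$ lie in a section and $\xi$ is normal to the leaves at each $x_i$, then $x_1,\dots,x_j,\xi$ lie in a common section. In particular, every vector lies in a section.*

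*(b) If $\xi$ lies in a section $\Sigma$, then the maximum of $\langle\xi,\cdot\rangle$ on any leaf is attained in $\Sigma$.*

*Proof.* (a) Write $x_i=\Psi_{\theta_0}w_i$. By the constant rank theorem, $\{\theta:\Psi_\theta w_i=x_i\text{ for all }i\}$ is a compact submanifold. Its tangent space is the sum of those $V_\alpha$ with $\alpha(w_i)=0$ for all $i$. At a maximum of $\langle\xi,\theta\rangle$ on it, $\xi$ is orthogonal to these $V_\alpha$. It is orthogonal to the others by hypothesis.

(b) By (a), a maximizer lies in a section with $\xi$. If no root vanishes at $\xi$, the only such section is $\Sigma$. The general case follows by taking limits. ∎

From now on, $D$ is as in Theorem 2. Call $a\in\mathbb R^m$ an *anchor* of a frame if $\Psi_\theta a\in D$ and $\Sigma_\theta\subset\nu_{\Psi_\theta a}$ for all $\theta$. If the anchors span $\mathbb R^m$, the first requirement on a frame holds automatically.

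For an anchor $a$, we have $\operatorname{Im}J_a\subset T_{\Psi a}$ and $B^{\Psi a}_{\Psi w}J_a=P_{T_{\Psi a}}J_w$. Hence
$$B^{\Psi a}_{\Psi w}=\frac{\alpha(w)}{\alpha(a)}I\quad\text{on }V_\alpha,\quad\text{if }\alpha(a)\ne0, \tag{4}$$
and consequently
$$\Psi w\in N(\Psi a)\ \Longrightarrow\ \alpha(w)\alpha(a)\ge0\quad\text{for every root }\alpha. \tag{5}$$

For a linear hyperplane $H\subset\mathbb R^m$, put $V_H=\bigcap_{w\in H}\ker J_w$.

**Lemma 3.** *Suppose $V_H$ has constant positive dimension on $\Theta$, and let $\rho$ be the reflection in $H$. If $a\notin H$ is an anchor, then so is $\rho a$, and $\Psi w\in N(\Psi a)$ implies $\Psi\rho w\in N(\Psi\rho a)$.*

*Proof.* Let $e$ be a unit normal of $H$. The map $\theta\mapsto\Psi_\theta|_H$ has constant rank, and its differential has kernel $V_H$. The image of its differential is locally constant along its fibers. Therefore so is the subspace
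$$R=\mathbb R\Psi e\oplus V_H=\Big(\Psi H+\sum_{w\in H}\operatorname{Im}J_w\Big)^\perp.$$
Since $J_e$ is injective on $V_H$, the vector $\Psi e$ sweeps out an open piece of the unit sphere of $R$ along a fiber.

Fix $\theta$ and a unit vector $v\in V_H$. Let $\Psi^t$ agree with $\Psi_\theta$ on $H$ and send $e$ to $\cos t\,\Psi_\theta e+\sin t\,v$. For small $t$, the map $\Psi^t$ belongs to the frame. Hence $\Psi^ta\in D$ and $\operatorname{Im}\Psi^t\subset\nu_{\Psi^ta}$. As $D$ is closed and analytic, both relations hold for all $t$.

The derivative of $\Psi^tw$ is a multiple of that of $\Psi^ta$, so $\Psi^tw$ is parallel along $\Psi^ta$. Now use (V) and $\Psi^\pi=\Psi_\theta\rho$. ∎

### A.2 Clean normals

Put
$$L_u=\Big(\sum_{x\in Z(u)}\operatorname{Im}B_u^x\Big)^\perp.$$
Call $u$ *clean* if $Z(u)$ is an analytic submanifold with $T_xZ(u)=\ker B_u^x$ at each of its points.

Call a unit vector $u$ an *extreme normal* if $h(u)>0$ and $u$ spans an extreme ray of $N(x)$ for $x\in Z(u)$. The choice of $x$ does not matter: when $u=u_1+u_2$, both $u_i$ lie in $N(x)$ exactly when $h(u)=h(u_1)+h(u_2)$.

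Let $\mathcal U$ be the set of extreme normals. It is subanalytic and is preserved by transports. It is nonempty, because $N(x)$ is a pointed cone containing $x$.

**Lemma 4.**

*(a) For every $u$, the space $L_u$ contains $u$ and $Z(u)$.*

*(b) Let $u\in\mathcal U$. Suppose the nonzero eigenvalues of $B^x_{u'}$ are bounded away from zero, over all $u'\in\mathcal U$ near $u$ and all $x\in Z(u')$. Then $u$ is clean.*

*(c) If $u$ is clean and $\xi\in L_u$ is small, then $Z(u+\xi)$ is the set of maximizers of $\langle\xi,\cdot\rangle$ on $Z(u)$.*

*(d) If $u\in\mathcal U$ is clean, then $L_u=\operatorname{span}(Z(u)-Z(u))\oplus\mathbb Ru=\operatorname{span}Z(u)$.*

*Proof.* (a) Clearly $u\in L_u$. Take a transport from $(x,u)$ with $x'(0)=v$, and let $\tilde x\in Z(u)$. Then $\langle u(s),\tilde x\rangle\le h(u(s))=h(u)$, with equality at $s=0$. Thus $\langle B_u^xv,\tilde x\rangle=0$.

(b) Fix $x\in Z(u)$. By the orbit theorem (Sussmann 1973), the pairs reachable from $(x,u)$ by transports form an immersed submanifold of the normal bundle. Its tangent spaces contain all parallel directions.

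On this submanifold consider $(x',u')\mapsto u'$. The kernel of its differential consists of the parallel lifts of $\ker B_{u'}^{x'}$. By hypothesis and continuity, its dimension is constant near $(x,u)$. The fiber through $(x,u)$ therefore projects locally to a submanifold of $Z(u)$ with tangent space $\ker B_u^x$.

By the implicit function theorem, the critical points of $\langle u,\cdot\rangle$ near $x$ lie in an analytic submanifold of that same dimension. Near $x$, both submanifolds must equal $Z(u)$.

(c) Points of $D$ near $Z(u)$ have the form $\tilde x=\exp_xv$, with $x\in Z(u)$ and $v\in\operatorname{Im}B_u^x$. For some $c>0$,
$$\langle u,\tilde x-x\rangle\le-c|v|^2,\qquad \langle\xi,\tilde x-x\rangle=O(|\xi||v|^2),$$
where the second estimate uses $\xi\perp v$. Away from $Z(u)$, the function $\langle u,\cdot\rangle$ is bounded away from its maximum. The claim follows.

(d) If $\xi\in L_u$ is constant on $Z(u)$, then (c) gives $Z(u\pm t\xi)=Z(u)$ for small $t$. Extremality forces $\xi\in\mathbb Ru$, which proves the first equality. The second follows from (a) and $h(u)>0$ by counting dimensions. ∎

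We prove Theorem 2 by induction on $n$. The cases $n=1$ and $D=S^{n-1}$ are immediate, so we exclude them.

Let $u\in\mathcal U$ be clean. Then $Z(u)$ is not a single point, since otherwise $L_u=\mathbb Ru$ and $D$ would have dimension $n-1$. The set $Z(u)-h(u)u$ is a compact analytic submanifold of a sphere in $L_u\cap u^\perp$, and it affinely spans that space.

This set satisfies (V). Indeed, a parallel normal field $\xi(s)$ of $Z(u)$ within $L_u\cap u^\perp$ is also a parallel normal field of $D$, and so is the constant field $u$. Apply (V) to $u+t\xi(s)$ for small $t>0$, and use Lemma 4(c).

The induction hypothesis, Lemma 2(b) and the definition of $L_u$ now give:

> **(S)** If $u\in\mathcal U$ is clean, then $Z(u)$ is a finite union of leaves of an isoparametric foliation of $L_u$, of rank at least two, in which $\{u\}$ is a leaf. Each section $\Sigma$ is spanned by $Z(u)\cap\Sigma$ and is normal to $D$ at these points.

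### A.3 All extreme normals are clean

We begin with generic extreme normals. We use the analytic cell decomposition of globally subanalytic sets (van den Dries and Miller 1996).

**Lemma 5.** *The set $\mathcal U$ has a dense relatively open subset $Y$, an analytic manifold with finitely many components, with these properties.*

*(a) Every $u\in Y$ is clean, and $T_uY=L_u^\perp$. The function $h$ takes finitely many values on $\mathcal U$.*

*(b) Parallel translation in the normal bundle of $Y$, along an analytic curve from $u$ to $u'$, maps $Z(u)$ onto $Z(u')$.*

*Proof.* Decompose $\{(u,x):u\in\mathcal U,\ x\in Z(u)\}$ into analytic cells compatible with the projection to $u$. Let $Y$ be the union of the interiors, relative to $\mathcal U$, of the projected cells. Through each pair $(u,x)$ with $u\in Y$ there is then a local analytic selection $u'\mapsto x(u')\in Z(u')$. In particular, $h$ is analytic on $Y$. Since $h-\langle\cdot,x\rangle$ is minimal at $u$,
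$$P_{T_uY}\,x=\nabla^Yh(u)\qquad\text{for }x\in Z(u). \tag{6}$$

(a) Short transports stay in $Y$, so $L_u^\perp\subset T_uY$. Differentiate (6) along a transport with $x'=v$ and $u'=B_u^xv$. This gives $|P_{T_uY}v|\le C|B_u^xv|$, with $C$ locally uniform in $u$ and independent of $x$. Hence $\langle v,B_u^xv\rangle\le C|B_u^xv|^2$, and $u$ is clean by Lemma 4(b).

The space $T_uY$ is orthogonal to $u$, and to $Z(u)-Z(u)$ by (6). Lemma 4(d) gives $T_uY=L_u^\perp$. Then (6) gives $\nabla^Yh=0$. So $h$ takes finitely many values on $Y$, and by density on $\mathcal U$.

(b) Let $\xi(s)$ be a parallel normal field of $Y$ along an analytic curve $u(s)$. Put $f(s)=\max_{x\in Z(u(s))}\langle\xi(s),x\rangle$. This function is subanalytic and upper semicontinuous. The selections make it continuous.

Take a selection $x(s)$ through a maximizer at $s_0$. Then $\langle\xi(s),x(s)\rangle$ touches $f$ from below at $s_0$, and its derivative there is zero. Indeed, $\xi'\in L_u^\perp$ is orthogonal to $x$, and $\xi$ is orthogonal to $T_x=T_xZ(u)\oplus\operatorname{Im}B_u^x$.

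Thus $f'=0$ wherever it exists, and $f$ is constant. The convex hulls of the sets $Z(u(s))$ therefore correspond under parallel translation, and so do their extreme points. ∎

**The frame at a point of $Y$.** Fix $u\in Y$. Let $\Phi_\vartheta:\mathbb R^m\to L_u$ be the frame (I1) of the foliation in (S), with $\Phi_\vartheta y_1=\vartheta$. Define $p$ by $\Phi_\vartheta p=u$, and put $A_u=\{a:\Phi_\vartheta a\in Z(u)\}$. Neither depends on $\vartheta$.

For $u'\in Y$ near $u$, let $\tau_{u'}$ be normal parallel translation along the short geodesic from $u$. Set
$$\Psi_{(u',\vartheta)}=\tau_{u'}\Phi_\vartheta. \tag{7}$$
The points of $A_u$ are anchors, and they span $\mathbb R^m$. For small $t>0$, the map $\theta\mapsto\Psi_\theta(p+ty_1)$ is an immersion near $u'=u$. So (7) is a frame near any point $(u,\vartheta)$. It satisfies
$$\Psi_\theta p=u',\qquad Z(u')\cap\Sigma_\theta=\Psi_\theta A_u.$$
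The polytope $\operatorname{co}A_u$ has dimension $m-1$ and lies in the hyperplane $\langle p,\cdot\rangle=h(u)$.

If $x\in\nu_{\tilde x}$ and $\tilde x\in\nu_x$, then $(x,\tilde x)$ is a critical point of the inner product on $D\times D$. This analytic function has a finite set $\Lambda$ of critical values. All inner products within $A_u$ lie in $\Lambda$. This also bounds the size of $A_u$, since its points are uniformly separated unit vectors. Hence *only finitely many configurations $(A_u,p)$ occur, up to isometry.*

We need one more observation, valid for any frame. Let $E$ be a set of anchors whose affine hull has dimension $m-2$ and misses the origin. Put $H=\operatorname{span}E$ and
$$C_E=\{w:\Psi_\theta w\in N(\Psi_\theta a)\text{ for all }a\in E\}.$$
This is a closed pointed cone in the plane of vectors that are constant on $E$. Since $T_{\Psi a}\supset\operatorname{Im}J_a$,
$$V_H=0\quad\Longrightarrow\quad\bigcap_{a\in E}\nu_{\Psi a}=\Sigma_\theta\quad\text{and}\quad\bigcap_{a\in E}N(\Psi a)=\Psi C_E. \tag{8}$$
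In that case $\Psi C_E$ is a face of each $N(\Psi a)$. So a unit vector on an extreme ray of $\Psi C_E$ belongs to $\mathcal U$ if $h$ is positive on it.

Below, $(B_u^x)^+$ denotes the pseudoinverse, extended by zero on $\nu_x$.

**Lemma 6.** *There are constants $\varepsilon,C>0$ such that the following hold for all $u\in Y$.*

*(a) If $\xi\in L_u$ and $|\xi|\le\varepsilon$, then $Z(u+\xi)$ meets $Z(u)$.*

*(b) There is a linear map $\xi\mapsto S_\xi$ from $L_u$ to the symmetric matrices such that $\|S_\xi\|\le C|\xi|$, $S_u=P_{L_u^\perp}$, and $S_x=(B_u^x)^+$ for $x\in Z(u)$.*

*Proof.* Use the frame (7). Let $E$ be the vertex set of a facet of $\operatorname{co}A_u$, with outer unit normal $\xi_E\in p^\perp$. We claim that
$$p+\delta\xi_E\in C_E, \tag{9}$$
where $\delta>0$ depends only on $D$ and the configuration. As there are finitely many configurations, $\delta$ can then be chosen uniformly. The condition (9) is closed in $\theta$, so we may assume that $\dim V_H$ is locally constant. The cone $C_E$ contains $p$ and lies in the half-plane $\mathbb Rp+\mathbb R_+\xi_E$.

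Suppose $V_H\ne0$, and take $a\in A_u\setminus E$. Lemma 3 gives $\Psi\rho p\in N(\Psi\rho a)$. Since $\rho$ fixes $E$, this implies $\rho p\in C_E$. If $\rho p=p$, then $\rho a\in A_u$, although $A_u$ lies on one side of $H$. So $\rho p\neq p$. Also $\rho p\ne-p$, because $C_E$ is pointed. This proves (9).

Suppose $V_H=0$. By Lemmas 2(b) and 4(c), the cone $C_E$ is two-dimensional. Its other extreme ray is spanned by $q=\cos t\,p+\sin t\,\xi_E$, with $0<t<\pi$. For $a\in E$, the number $\langle q,a\rangle=h(\Psi q)$ is either nonpositive or, by (8), one of the finitely many values of $h$ on $\mathcal U$. As a function of $t$, the expression $\langle q,a\rangle$ is analytic, nonconstant, and positive at zero. This bounds $t$ away from zero and proves (9).

(a) Choose a section containing $\xi$. In its coordinates, $\xi$ has the form $tp+\sum c_E\xi_E$. Here $c_E\ge0$, the facets $E$ share a vertex $a$, and all coefficients are $O(|\xi|)$. For uniformly small $\xi$, (9) gives $u+\xi\in N(\Psi a)$.

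(b) For $\xi\in L_u$ and $v\in T_uY$, let $S_\xi v$ be the tangential part of the derivative, in direction $v$, of a normal field of $Y$ extending $\xi$. Extend $S_\xi$ by zero on $L_u$. This is minus the shape operator of $Y$, and $S_u=P_{L_u^\perp}$.

Differentiating $u\in\nu_{x(u)}$ along a selection gives $B_u^x\,dx(v)=P_{T_x}v$. Since $\ker B_u^x\subset L_u$ and $\operatorname{Im}B_u^x\subset L_u^\perp$, we obtain $S_x=(B_u^x)^+$.

In the frame (7), we have $T_uY=\operatorname{Im}J_p$ and $S_{\Psi w}J_p=P_{T_uY}J_w$. So the eigenvalues of $S_{\Psi w}$ on $T_uY$ are the numbers $\beta(w)$, where $\beta=\alpha/\alpha(p)$ and $\alpha$ is a root with $\alpha(p)\ne0$. It remains to bound $\beta$.

If $\beta$ vanishes on some facet $E$, then it is determined by $\beta(p)=1$, and there are finitely many possibilities. Otherwise each $E$ has a vertex $a$ with $\beta(a)\ne0$. Apply (5) to $p$ and to (9). This gives $\beta(a)>0$, and then $\beta(\xi_E)\ge-1/\delta$. The vectors $\xi_E$ positively span $p^\perp$, so $\beta$ is uniformly bounded. ∎

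**Lemma 7.** *Every $u\in\mathcal U$ is clean. If $u$ is in the span of $x_1,\dots,x_j\in Z(u)$, then $\bigcap_i\nu_{x_i}\subset L_u$.*

*Proof.* Take $u_k\in Y$ tending to $u$. Pass to a subsequence along which $L_{u_k}\to L$, the sets $Z(u_k)$ converge in Hausdorff distance to $Z_\infty\subset Z(u)$, and the maps of Lemma 6(b) converge to a map $S$ on $L$.

The nonzero eigenvalues of $B^x_{u_k}$, for $x\in Z(u_k)$, are at least $1/C$. So pseudoinverses converge, and
$$S_x=(B_u^x)^+\quad\text{for }x\in Z_\infty,\qquad S_u=P_{L^\perp}.$$

Each $u_k$ is a combination of at most $n$ points of $Z(u_k)$ with bounded coefficients, because there are finitely many configurations. Thus $u\in\operatorname{span}Z_\infty$. By the linearity of $S$, it follows that $L^\perp=\sum_{x\in Z_\infty}\operatorname{Im}B_u^x$. Lemma 4(a) then gives $Z(u)\subset L$.

Let $x\in Z(u)$. By Lemma 6(a), the set $Z(u_k+\varepsilon P_{L_{u_k}}x)$ meets $Z(u_k)$. In the limit, $Z(u+\varepsilon x)$ meets $Z_\infty$. But $Z(u+\varepsilon x)=\{x\}$, since $D$ lies in the unit sphere. Hence $Z(u)=Z_\infty$ and $L=L_u$.

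The eigenvalue bound $1/C$ therefore holds throughout $\mathcal U$, and Lemma 4(b) shows that $u$ is clean. Finally, if $u=\sum c_ix_i$, then $P_{L_u^\perp}=\sum c_i(B_u^{x_i})^+$. This operator vanishes on $\bigcap_i\nu_{x_i}$. ∎

### A.4 From one face to the whole feature space

Fix $u\in Y$ and a frame (7). For each $\theta$, consider the set of $a$ with $\Psi_\theta a\in D$ and $\Sigma_\theta\subset\nu_{\Psi_\theta a}$. The inner products of such an $a$ with the spanning set $A_u$ lie in $\Lambda$. So all these sets lie in one finite set, and membership is a closed condition on $\theta$.

Shrink $\Theta$ to a nonempty connected open set on which they all equal a fixed set $A$. Shrink it further so that $\dim V_H$ is constant for every hyperplane $H$ spanned by points of $A$. Put
$$\mathcal P=\operatorname{co}(A\cup\{0\}).$$
The next proof passes from facet to facet, as in the gift wrapping method of Chand and Kapur (1970).

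**Lemma 8.** *For every $\theta\in\Theta$, we have $P_{\Sigma_\theta}D\subset\Psi_\theta\mathcal P$.*

*Proof.* Call a facet of $\mathcal P$, with outer unit normal $q$, *valid* if $h(\Psi_\theta q)\le\max_{\mathcal P}\langle q,\cdot\rangle$ for all $\theta$. We must show that all facets are valid. The facet $\operatorname{co}A_u$ is valid and misses the origin.

The facets that miss the origin are connected to one another through ridges, and every other facet is adjacent to one of them. This follows by applying the simplex method to the dual polytope, in which the facets containing the origin are the vertices of a proper, possibly empty, face.

So let $F$ be a valid facet missing the origin, and let $F'$ be adjacent to it. It suffices to prove that $F'$ is valid. Denote their normals by $q_0$ and $q_1$. Let $E\subset A$ be the vertex set of their common ridge, and put $H=\operatorname{span}E$.

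If $V_H\ne0$, then by Lemma 3 the reflection $\rho$ preserves $A$, and $\rho F$ is valid. This facet contains $E$ and differs from $F$. So it equals $F'$.

Suppose $V_H=0$, and fix $\theta$. Let $q$ be the last point of $C_E$ on the arc from $q_0$ to $q_1$. If $q=q_1$, the required inequality holds. Assume that $q\ne q_1$. Then $q$ spans an extreme ray of $C_E$, and $\langle q,a\rangle>0$ for $a\in E$. By (8), $u_1=\Psi q$ is an extreme normal. It is clean by Lemma 7.

We have $\Sigma_\theta\subset L_{u_1}$. If $q\notin H$, this holds because $\Psi E$ and $u_1$ span $\Sigma_\theta$. If $q\in H$, it follows from the second assertion of Lemma 7.

Apply (S) to $u_1$. The space $\Sigma_\theta$ is normal to $D$ at every point of $\Psi E$, and these points span a hyperplane in it. Repeated use of Lemma 2(a) puts $\Sigma_\theta$ inside a section $\Sigma'$ of $Z(u_1)$. That section is normal to $D$ at the points of $\Psi E$, so (8) gives $\Sigma'=\Sigma_\theta$. By (S) and the definition of $A$,
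$$Z(u_1)\cap\Sigma_\theta\subset\Psi A.$$
The points of $E$ maximize $\langle q_1,\cdot\rangle$ on $A$. By Lemma 2(b), the points of $\Psi E$ therefore maximize $\langle\Psi q_1,\cdot\rangle$ on $Z(u_1)$. Lemma 4(c) now gives $q+tq_1\in C_E$ for small $t>0$. This contradicts the choice of $q$. ∎

*Proof (of Theorem 2).* **The roots are constant.** Let $\alpha$ be a root at some $\theta$. We claim that $\ker\alpha$ either has the form $(a-a')^\perp$ with distinct $a,a'\in A$, or is spanned by points of $A$.

Suppose neither holds. Choose a nonzero $w\in\ker\alpha$ orthogonal to $A\cap\ker\alpha$. Since $A$ spans $\mathbb R^m$, we can choose its sign so that $\max_A\langle w,\cdot\rangle>0$. Every maximizer $a$ then has $\alpha(a)\ne0$. Perturb $w$ slightly within $\ker\alpha$, so that one of these maximizers, $a$, becomes the only one.

By Lemma 8, $\Psi w'\in N(\Psi a)$ for all $w'$ near $w$. Since $\alpha$ takes both signs near $w$, this contradicts (5), and the claim follows.

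Together with $\alpha(y_0)=1$, the claim confines all roots to a finite set. The polynomial $\det(tI-J_w)$ in $(t,w)$ is continuous in $\theta$ and takes finitely many values, so it is constant. Hence the roots are constant.

**The set $D$ is a union of leaves.** By (I2), after shrinking $\Theta$, the frame extends to the frame of a compact isoparametric $M$. By analytic continuation, the points of $A$ are anchors over all of $M$. In particular, their leaves lie in $D$.

We next extend Lemma 8 to all of $M$. Let $F$ be a facet of $\mathcal P$ with normal $q$, and let $\alpha$ be a root. By Lemma 3, $\mathcal P$ is symmetric about $\ker\alpha$. So $F\not\subset\ker\alpha$, and some $a\in A\cap F$ has $\alpha(a)\ne0$.

Along a curve in $M$ tangent to $V_\alpha$, the derivative of $\Psi q$ lies in $V_\alpha\subset T_{\Psi a}$. Thus $\Psi q$ is parallel along $\Psi a$, and (V) preserves the equality $h(\Psi q)=\max_{\mathcal P}\langle q,\cdot\rangle$. The spaces $V_\alpha$ span the tangent space of the connected manifold $M$, so any two points are joined by a chain of such curves. Hence $P_{\Sigma_\theta}D\subset\Psi_\theta\mathcal P$ for all $\theta\in M$.

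Finally, every $x\in D$ lies in some section $\Sigma_\theta$, and therefore in $\Psi_\theta\mathcal P$. The only unit vectors in $\mathcal P$ are the points of $A$. So $D$ is the union of the leaves through $\Psi_\theta A$. ∎
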